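# A COMPLEXITY DICHOTOMY FOR LINEAR STATIONARY POINT PROBLEMS WITH A FIXED MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a polyhedron $\Omega$ and an affine function $Qx+c$ with rational data, we seek a point $x^s\in\Omega$ with $(x-x^s)^T(Qx^s+c)\ge 0$ for all $x\in\Omega$. Let $t(Q)$ be the least $t\ge0$ for which the Hermitian matrix $(Q+Q^T)+it(Q-Q^T)$ has at most one negative eigenvalue, and let $t(Q)=\infty$ if there is none. Suppose that $t(Q)$ is finite and that $Q$ is copositive plus on the recession cone of $\Omega$; the latter is automatic for polytopes. We give a randomized algorithm which finds an exact stationary point, or proves that none exists, in expected time polynomial in the input size and $t(Q)$. Conversely, for every fixed $Q$ with $t(Q)=\infty$, the problem on polytopes is CLS-hard when $Q$ may be bordered by zero rows and columns. Every rational matrix falls into one of the two cases.

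## 1. Introduction

The linear stationary point problem (SPP), also called the affine variational inequality, is:

(1.1) given a nonempty polyhedron $\Omega=\{x\in R^n\mid A^Tx\le b\}$, an $n\times n$ matrix $Q$ and a vector $c$, find $x^s\in\Omega$ such that
$$(x-x^s)^T(Qx^s+c)\ge0\quad\text{for all }x\in\Omega .$$

It contains the linear complementarity problem, bimatrix games and the Karush–Kuhn–Tucker (KKT) conditions of quadratic programs. All data will be rational, and time is measured in the Turing model.

Yamamoto [25] solved (1.1) on polytopes by following a piecewise linear path. Dai and Yamamoto [10] carried the method over to polyhedral cones. They proved finite convergence when $Q$ is copositive plus on the cone and the starting point $w$ has $Qw$ in the interior of the dual cone. They proposed removing the condition on $w$ and treating general polyhedra, and pivoting methods for unbounded polyhedra were later given by Dai and Talman [9] and Cao and Ferris [6]. These methods all exploit the linearity of the function, but they come with no polynomial bound. Copositivity alone is unlikely to give one, since bimatrix games are PPAD-complete [8].

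This leaves a basic question: **for which matrices can (1.1) be solved efficiently, whatever the polytope?** Positive semidefinite matrices are the classical answer [17]. If $Q+Q^T$ has one negative eigenvalue, one can bisect on one parameter, as Adsul et al. [1] do for games of rank one. Other tractable classes involve the domain as well as the matrix. Examples are sufficient matrices of bounded handicap on the orthant [16, 11], approximate solutions under the Minty condition [2], and affine functions on the Euclidean ball [3]. On the negative side, Fearnley et al. [13] proved that finding a KKT point of a quadratic program is complete for the class CLS, which equals PPAD $\cap$ PLS [12]. Recently this was shown to hold with only two negative eigenvalues [27].

We show that the number of negative eigenvalues is not the true boundary, because a skew-symmetric part can make the problem easier. Put $S=(Q+Q^T)/2$, $K=(Q-Q^T)/2$ and

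$$t(Q)=\min\{t\ge0\mid S+itK\text{ has at most one negative eigenvalue}\},\tag{1.2}$$

with $t(Q)=\infty$ if the set is empty. Our results are the following.

* If $t(Q)<\infty$ and $Q$ is copositive plus on the recession cone of $\Omega$, then (1.1) can be solved exactly, or shown unsolvable, in expected time polynomial in the input size and $t(Q)$ (Theorem 5.4). The matrix and the dimension are part of the input, and no starting point is needed.
* For each fixed $Q$ with $t(Q)=\infty$, the problem with matrices $Q\oplus0$ is CLS-hard on polytopes. With matrices $Q\oplus0\oplus1$ it is CLS-hard on pointed cones on which the matrix is strictly copositive (Theorem 6.2).

Here $\oplus$ is the block diagonal sum and the zero block may have any size. These additional blocks do not change $t(Q)$. Two examples are

$$Q_1=\begin{pmatrix}-1&\kappa\\-\kappa&-1\end{pmatrix},\qquad Q_2=\begin{pmatrix}0&B\\B&0\end{pmatrix}\ \text{ with }\ B=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

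In both cases $S$ has two negative eigenvalues. We have $t(Q_1)=1/|\kappa|$, so $Q_1$ is hard for $\kappa=0$ and tractable for every other fixed $\kappa$. For $Q_2$ the only admissible value in (1.2) is $t=1$, and $t(Q_2-\epsilon I)=\infty$ for every $\epsilon>0$. Thus $Q_2$ is a tractable limit of hard matrices. Most of our work is needed to cover such matrices, for which no strict inequality is available.

The algorithm looks for a zero of a vector field in the plane. In general this takes exponentially many evaluations [14], although coordinatewise monotonicity helps [15]. Our field need not be monotone in that sense. Instead its divergence is nonnegative, and the field is nearly affine wherever the divergence is small. From this we derive an isoperimetric inequality for an adaptive subdivision of the plane. A random walk on the subdivision then finds short paths which avoid the zeros, and we use them to shrink a loop of nonzero winding number. The hardness theorem is a comparatively short consequence of [27].

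Section 2 collects basic facts. Section 3 constructs the planar system, and Section 4 subdivides the plane and proves the isoperimetric inequality. The algorithm is given in Section 5 and the hardness theorem in Section 6.

## 2. Basic Facts on Stationary Points and on $t(Q)$

For an index set $I$, let $A_I$ and $b_I$ consist of the corresponding columns of $A$ and entries of $b$. A point $x\in\Omega$ with binding constraints $I$ is stationary if and only if $Qx+c+A_I\lambda=0$ for some $\lambda\ge0$. The matrix $Q$ is *copositive plus* on a cone if $x^TQx\ge0$ on the cone, with equality only when $Sx=0$. For complex vectors we write $\langle\eta,\eta'\rangle=\eta^*\eta'$.

We use three known results.

(2.1) If $\Omega$ is a polytope and $S$ is positive semidefinite, then (1.1) is solvable in polynomial time. Indeed, it amounts to minimizing the convex function $x^T(Qx+c)+b^T\lambda$ subject to $A^Tx\le b$, $\lambda\ge0$ and $Qx+c+A\lambda=0$, so [17] applies.

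(2.2) On the closed unit ball of a finite-dimensional complex inner product space, $d(\eta,\eta')=|1-\langle\eta,\eta'\rangle|^{1/2}$ satisfies the triangle inequality (Rudin [22, Proposition 5.1.2]).

(2.3) Let $\Pi$ be a finite substochastic matrix, reversible with respect to positive weights $\pi$, with diagonal entries at least $1/2$. Suppose that $\sum_{\sigma\in E}\pi(\sigma)(1-\Pi(\sigma,E))\ge h\,\pi(E)$ for every set $E$ of states. Then the eigenvalues of $\Pi$ lie in $[0,1-h^2/2]$. This is Cheeger's inequality for killed chains (Lawler and Sokal [18]).

The next two lemmas are standard in substance. The second is Lemke's ray argument [19], applied to the truncation used in [10].

**Lemma 2.1.** Let $\Omega$ be a polytope. There is a $k$, polynomial in the size of $(\Omega,Q,c)$, with the following property. From a rational stationary point of $Qx+c'$ with $|c'-c|<2^{-k}$, a stationary point of $Qx+c$ can be computed in polynomial time.

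*Proof:* Let $I$ be the set of constraints binding at the given point. Minimize $\|Qx+c+A_I\lambda\|_\infty$ over $x\in\Omega$ with $A_I^Tx=b_I$ and $\lambda\ge0$. The value is at most $|c'-c|$. The data of this linear program do not involve $c'$, so its value is either zero or at least $2^{-k}$ for a polynomially bounded $k$ [23]. □

**Lemma 2.2.** Let $Q$ be copositive plus on the recession cone of $\Omega$. In polynomial time one can construct an SPP on a polytope whose matrix $Q'$ has $t(Q')\le t(Q)$. Any solution of it yields, in polynomial time, either a solution of (1.1) or a recession direction $\bar x$ with $\bar x^T(Qz+c)<0$ for all $z\in\Omega$. In the latter case (1.1) has no solution.

*Proof:* The substitution $x=x^+-x^-$ with $x^\pm\ge0$ preserves the hypothesis and does not increase $t(Q)$. So assume $\Omega\subset R^n_+$, and let $\mathbf 1$ be the vector of ones. For each $I$ put
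$$Z_I=\{(x,\lambda,\lambda_0)\mid x\in\Omega,\ A_I^Tx=b_I,\ Qx+c+A_I\lambda+\lambda_0\mathbf 1=0,\ \lambda\ge0,\ \lambda_0\ge0\}.$$
Choose $\beta$ of polynomial size which exceeds $\min_\Omega\mathbf 1^Tx$ and every finite value $\max_{Z_I}\mathbf 1^Tx$.

A stationary point $x$ on $\Omega\cap\{\mathbf 1^Tx\le\beta\}$ extends to a point of some $Z_I$, with $\lambda_0=0$ or $\mathbf 1^Tx=\beta$. If $\lambda_0=0$, it solves (1.1). Otherwise linear programming finds a recession direction $(\bar x,\bar\lambda,\bar\lambda_0)$ of $Z_I$ with $\mathbf 1^T\bar x=1$. Then $A_I^T\bar x=0$ and $\bar x^TQ\bar x=-\bar\lambda_0\le0$. Hence $\bar\lambda_0=0$ and $Q^T\bar x=-Q\bar x=A_I\bar\lambda$. For $z\in\Omega$ we obtain
$$\bar x^T(Qz+c)=\bar x^T(Qx+c)+\bar\lambda^TA_I^T(z-x)\le-\lambda_0<0.\qquad □$$

Put $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

**Lemma 2.3.** If $t(Q)=\infty$, then $-I_2$ is a limit of matrices $X^TQX$ with $X\in R^{n\times2}$.

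*Proof:* Suppose it is not such a limit. Call a plane *negative* if $S$ is negative definite on it. For a negative plane with basis $X=(a,a')$, the ratio
$$|a^TKa'|\big/\sqrt{\det X^TSX}$$
does not depend on the basis. When $X^TSX=-I_2$ we have $X^TQX=-I_2+(a^TKa')J$. Hence the ratio is at least some $\theta>0$ on all negative planes.

Take $\epsilon>0$ such that $S_\epsilon=S+\epsilon I$ is nonsingular. Every plane on which $S_\epsilon$ is negative semidefinite is negative, so $K$ does not vanish on it. The ratio formed with $S_\epsilon$ in place of $S$ is also at least $\theta$. Every three-dimensional subspace contains a plane on which $K$ vanishes, so $S_\epsilon$ has at most two negative eigenvalues. We claim that $S_\epsilon+it_\epsilon K$ has at most one negative eigenvalue for some $t_\epsilon\in[0,1/\theta]$.

We may assume that $S_\epsilon$ has exactly two, and use coordinates in which $S_\epsilon=-I_2\oplus I_{n-2}$. Its negative semidefinite planes are the graphs of the matrices $Z$ with $\|Z\|\le1$. Let $k(Z)$ be the value of $K$ on the natural basis of the graph. It has no zero, so we may take it to be positive. The ratio is $k(Z)/\sqrt{\det(I-Z^TZ)}$, which attains its minimum at some $\|Z\|<1$.

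Choose the coordinates so that the minimum is at $Z=0$. Then $k$ has no linear term, which means that $K=\kappa J\oplus K_+$, and $\kappa\ge\theta$. Taking for $Z$ two suitable orthonormal columns gives $\kappa>\|K_+\|$. At $t_\epsilon=1/\kappa$ the block $-I_2+iJ$ has one negative eigenvalue, and the block $I+it_\epsilon K_+$ has none. This proves the claim. A limit point of $t_\epsilon$ as $\epsilon\to0$ is admissible in (1.2), so $t(Q)\le1/\theta$. □

## 3. Basic System of the Algorithm

In Sections 3 and 4, and in Lemmas 5.1 to 5.3, $\Omega$ is a polytope and $t\ge0$ is a rational number such that $S+itK$ has at most one negative eigenvalue. Put $\tau=1+t$.

We identify the plane with $\mathbb C$, and write $p\cdot q=\mathrm{Re}(\bar pq)$ and $p\times q=\mathrm{Im}(\bar pq)$. The closed disc with center $p$ and radius $r$ is $B(p,r)$, and $\mathrm{osc}_Xu$ is the diameter of $u(X)$. The letter $C$ denotes absolute constants.

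Rational diagonalization gives a complex row vector $\ell$ of polynomial size such that
$$M=S+itK+\ell^*\ell$$
is positive semidefinite. Let $L:R^n\to R^2$ be the real form of $\ell$. For $p\in\mathbb C$, let $x(p)$ be any stationary point on $\Omega$ of
$$f_p(x)=Qx+c+2L^T(Lx-p).$$
Since $S+L^TL$ is positive semidefinite, $x(p)$ can be computed by (2.1). Define

$$v(p)=p-\ell x(p),\qquad W(p)=(1-it)\,v(p),\qquad G(p)=\big(M^{1/2}x(p),\ \overline{v(p)}\big).\tag{3.1}$$

This is a partial form of Minty's parametrization [20]. Our basic system is $W(p)=0$. At a solution, $x(p)$ solves (1.1).

For three points $p_0,p_1,p_2$ and a function $F$, write $\Delta_jF=F(p_j)-F(p_0)$. If $F$ is a planar field, put
$$\Phi(F)=\Delta_1F\times\Delta_2p+\Delta_1p\times\Delta_2F .$$
For affine $F$ this equals $(\mathrm{div}F)\,\Delta_1p\times\Delta_2p$.

**Lemma 3.1.** The functions $G$ and $W$ do not depend on the choice of $x(p)$. They are piecewise affine, with Lipschitz constants $1$ and $\tau$. Put $\Gamma(p,q)=|p-q|^2-|G(p)-G(q)|^2$. Then for any three points

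$$\big|\Phi(W)-\Delta_1p\times\Delta_2p+\mathrm{Im}\langle\Delta_1G,\Delta_2G\rangle\big|\le\frac t2\sum_{j<k}\Gamma(p_j,p_k),\tag{3.2}$$

and almost everywhere

$$\mathrm{div}\,W=1-\mathrm{Im}\langle\partial_1G,\partial_2G\rangle\ge0.\tag{3.3}$$

*Proof:* The vector $y(p)=-Qx(p)-c+2L^Tv(p)$ is normal to $\Omega$ at $x(p)$. Hence
$$\psi(p,q)=y(p)^T(x(p)-x(q))\ge0.$$
For differences between two points we have $|M^{1/2}\Delta x|^2=\Delta x^TS\Delta x+|\Delta p-\Delta v|^2$. Therefore
$$\psi(p,q)+\psi(q,p)=-\Delta x^TS\Delta x+2\Delta v\cdot(\Delta p-\Delta v)=|\Delta p|^2-|\Delta G|^2=\Gamma(p,q).$$
This gives the independence of the choice and the Lipschitz bounds.

For three points let $\omega=\Delta_1y^T\Delta_2x-\Delta_2y^T\Delta_1x$. With indices modulo 3,
$$\omega=\sum_j\big(\psi(p_j,p_{j-1})-\psi(p_j,p_{j+1})\big),$$
so $|\omega|\le\sum_{j<k}\Gamma(p_j,p_k)$. Direct substitution gives
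$$\omega/2=\Delta_1x^TK\Delta_2x+\Delta_1v\cdot\Delta_2p-\Delta_2v\cdot\Delta_1p=\Delta_1x^TK\Delta_2x+\Phi(-iv),$$
$$\mathrm{Im}\langle\Delta_1G,\Delta_2G\rangle=t\,\Delta_1x^TK\Delta_2x+\Delta_1p\times\Delta_2p-\Phi(v).$$
Thus the expression inside the absolute value in (3.2) equals $t\omega/2$, and (3.2) follows.

For each $I$, the triples $(p,x,\lambda)$ with $x\in\Omega$, $A_I^Tx=b_I$, $\lambda\ge0$ and $f_p(x)+A_I\lambda=0$ form a polyhedron. The projections of these polyhedra cover the plane. Over each projection the graph of $G$ is convex, so $G$ and $W$ are affine there. For two points of one projection we may choose solutions with the same $I$, and then $\psi=\Gamma=0$. Now (3.2) gives the equality in (3.3), and $|\partial_jG|\le1$ gives the inequality. □

We write $\mu(X)=\int_X\mathrm{div}\,W$. By (3.3), $\mu$ is a nonnegative measure, which vanishes where $G$ is a complex affine isometry. To measure the distance from such an isometry, define
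$$u_\eta(p)=p-\langle\eta,G(p)\rangle\quad(|\eta|\le1),\qquad \eta[p,q]=\frac{G(q)-G(p)}{q-p}\quad(p\ne q).$$
Then $|\eta[p,q]|\le1$ and $u_\eta(q)-u_\eta(p)=(q-p)(1-\langle\eta,\eta[p,q]\rangle)$. Hence $u_\eta$ is a monotone map of the plane with Lipschitz constant 2, and

$$|u_\eta(q)-u_\eta(p)|=|q-p|\;d(\eta,\eta[p,q])^2.\tag{3.4}$$

**Lemma 3.2.** Suppose $|u_\eta-u_0|\le a$ on a set $X$, where $u_0\in\mathbb C$. Let $z$ be a point and $\gamma>0$. If for each unit vector $e$ some $q\in X\setminus\{z\}$ has $e\cdot(q-z)\ge\gamma|q-z|$, then $|u_\eta(z)-u_0|\le a/\gamma$.

*Proof:* Monotonicity gives $(u_\eta(z)-u_0)\cdot(q-z)\le a|q-z|$. Take for $e$ the direction of $u_\eta(z)-u_0$. □

**Lemma 3.3.** Let $X\subset B(p,kr)$ contain $p$, $p+r$ and $p+ir$, and let $P$ be the affine map which agrees with $W$ at these three points. If $\mathrm{osc}_Xu_\eta\le a$, then $|W-P|\le Ck^2\tau a$ on $X$.

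*Proof:* Take three distinct points of $X$ and put $\eta_j=\eta[p_0,p_j]$. By (2.2) and (3.4),
$$\big|\overline{\Delta_1p}\,\Delta_2p-\langle\Delta_1G,\Delta_2G\rangle\big|=|\Delta_1p||\Delta_2p|\,d(\eta_1,\eta_2)^2\le Cakr.$$
Likewise $\Gamma(p_0,p_1)=|\Delta_1p|^2d(\eta_1,\eta_1)^2\le Cakr$, and the same holds for the other pairs. So (3.2) gives $|\Phi(W)|\le C\tau akr$ for every triple in $X$.

The triple $p,p+r,p+ir$ gives $|\mathrm{div}P|\le C\tau ak/r$. Hence $|\Phi(W-P)|\le C\tau ak^2r$ for every triple. For $z\in X$, the triples $(p,p+r,z)$ and $(p,p+ir,z)$ now bound the two components of $(W-P)(z)$. □

The next proof follows Hurwitz's Fourier proof of the classical isoperimetric inequality.

**Lemma 3.4.** For every disc $B(p,r)$ there is an $\eta$ with $|\eta|\le 1$ and
$$\mathrm{osc}_{B(p,r/4)}u_\eta\le C\mu(B(p,r))/r.$$

*Proof:* After translation and scaling, let the disc be $B(0,1)$, and put $m=\mu(B(0,1))/\pi$. On the unit circle write $G(q)=\sum_kg_kq^k$. Stokes' theorem and (3.3) give $\sum k|g_k|^2=1-m$. The Lipschitz bound gives $\sum k^2|g_k|^2\le1$. Therefore
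$$\sum_{k\ge2}k|g_k|^2\le\sum_k(k^2-k)|g_k|^2\le m,\qquad\text{and so}\qquad |g_1|^2\ge1-2m.$$

For $|q|=1$ let $q_j=qe^{2\pi ij/3}$, $j=0,1,2$. Write $G(q_j)=g+\eta q_j+\eta'\bar q_j$, where $\eta=\frac13\sum_jG(q_j)\bar q_j$. The mean of $\eta$ over $q$ is $g_1$, so we can choose $q$ with $1-|\eta|^2\le2m$.

The difference quotients of $G$ on the three sides of the triangle are $\eta+\theta_j\eta'$, where the $\theta_j$ are three equally spaced points of the unit circle. Their mean is $\eta$, so $|\eta|\le1$. The difference quotients of $u_\eta$ are $1-|\eta|^2-\theta_j\langle\eta,\eta'\rangle$. All three have nonnegative real part, which forces $|\langle\eta,\eta'\rangle|\le2(1-|\eta|^2)$. Thus $u_\eta$ has oscillation at most $Cm$ on the vertices. Lemma 3.2 with $\gamma=1/5$ extends this to $B(0,1/4)$. □

## 4. The Subdivision of the Plane

Fix a power of two $R\ge2$ with $R>|\ell x|$ on $\Omega$, and a rational accuracy $0<\varepsilon\le1$. Put $\Lambda=\lceil\log_2(\tau R/\varepsilon)\rceil$. A point with $|W|\le\varepsilon$ is an *$\varepsilon$-zero*.

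We use small absolute constants $\delta,\delta_1,\delta_2,\delta_3$, chosen in this order, with $\delta$ rational. Constants written $C$ do not depend on them, while those hidden in $O(\cdot)$ may.

Consider an axis-parallel square with center $p$ and side $r$. Its *test points* are $p$, $p\pm2r$ and $p\pm2ir$. Let $\eta=\eta[p,p+2r]$. We call the square *calm* if, on its test points,

$$\mathrm{osc}\,W\le\delta|W(p)|\qquad\text{and}\qquad\tau\,\mathrm{osc}\,u_\eta\le\delta|W(p)|.\tag{4.1}$$

Inner products of values of $G$ are rational expressions in $M$, $\ell$, the points and their solutions $x(\cdot)$. So (4.1) is decided exactly by five applications of (2.1).

**Lemma 4.1.** If a square is calm, then $|W-W(p)|\le C\delta|W(p)|\le|W(p)|/2$ on $B(p,r)$. A square is calm whenever $r\le\delta|W(p)|/(8\tau)$.

*Proof:* Lemma 3.2 with $\gamma=1/8$ extends the bound on $u_\eta$ from the test points to $B(p,r)$. Apply Lemma 3.3 to this disc together with the test points, interpolating at $p$, $p+2r$ and $p+2ir$. By (4.1) the interpolant is within $C\delta|W(p)|$ of $W(p)$ on the disc. The last assertion follows from the Lipschitz bounds. □

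Let $\rho\le R$ be a power of two. Start with the squares of the lattice $\rho Z^2$, and repeatedly split a square into four unless it is calm or its center is an $\varepsilon$-zero. Call the resulting subdivision $\mathcal P(\rho)$. Its cells are of three kinds.

* A *terminal* cell has an $\varepsilon$-zero as its center.
* A *top* cell is a nonterminal cell of side $\rho$. It is calm.
* Every other cell is *inner*. It is calm and its parent square is not.

For a cell $\sigma$ let $r_\sigma$ be its side and $w_\sigma$ the value of $|W|$ at its center. We have $|W(p)|\ge|p|-R$. By Lemma 4.1, a square which is split has side greater than $\delta\varepsilon/(8\tau)$ and lies within $O(\tau R)$ of the origin. Hence

(4.2) there are at most $2^{O(\Lambda)}$ inner cells, they have $O(\Lambda)$ different sizes, and each satisfies $2^{-O(\Lambda)}\le w_\sigma r_\sigma\le2^{O(\Lambda)}$.

Now let $E$ be a union of inner cells, and define a measure by
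$$\nu(X)=\mu(X\cap E)+\int_{X\cap\partial E}|W|\,ds .$$
The divergence theorem on $E$ gives

$$\nu(\mathbb C)\le2\int_{\partial E}|W|\,ds.\tag{4.3}$$

The divergence theorem on $B\setminus E$ gives

(4.4) $\mu(B)\le\nu(B)$ for every disc $B$ whose boundary circle lies in the interior of $E$.

Put $\alpha_1=\delta_2/(\tau\Lambda)$ and $\alpha_2=\delta_3\alpha_1$. A cell $\sigma\subset E$ with center $p$ is *light* if $\nu(B(p,120r_\sigma))\le\alpha_2w_\sigma r_\sigma$, and *heavy* otherwise.

The next lemma is the main step. It does not follow directly from Lemma 3.4, because $\nu$ ignores the divergence outside $E$, and $|W|$ could be very small on a long part of $\partial E$. The use of rays which avoid an exceptional set is in the spirit of the Korn–Poincaré inequalities of [7].

**Lemma 4.2.** Let $\sigma$ be a light cell with center $p$, and put $r=r_\sigma$ and $w=w_\sigma$. Then $\mathrm{osc}_{B(p,10r)}u_\eta\le C\delta_1w/\tau$ for some $\eta$ with $|\eta|\le1$.

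*Proof:* Since $B(p,r/2)\subset E$, Lemma 3.4 gives an $\eta$ such that $u=u_\eta-u_\eta(p)$ satisfies

$$|u|\le C\alpha_2w\quad\text{on }B(p,r/8).\tag{4.5}$$

Put $a=\delta_1w/\tau$. For small $\delta_2$ this exceeds the right side of (4.5).

*Good rays.* Call a point $z$ *thin* if $\nu(B(z,s))\le\alpha_1ws$ for all $s\le80r$. By Vitali's covering lemma, the points of $B(p,40r)$ which are not thin are covered by discs whose radii sum to at most
$$5\nu(B(p,120r))/(\alpha_1w)\le5\delta_3r.$$
Call a ray from $p$ *good* if all its points at distance between $r/8$ and $40r$ from $p$ are thin. The other directions have angular measure at most $C\delta_3$. For small $\delta_3$, every direction is therefore within $\pi/6$ of a good one.

It is enough to show that $|u|<a$ on each good ray up to distance $40r$. Lemma 3.2, applied to the points at distance $40r$, then gives $|u|\le Ca$ on $B(p,10r)$. Suppose to the contrary that $q$ lies on a good ray, $|q-p|\le40r$ and $|u(q)|=a$. By (4.5), $|q-p|>r/8$, so $q$ is thin.

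*The field stays large on a cone.* Let $X$ be the convex hull of $B(p,r/16)$ and $q$. We have $|u|\le a$ at $q$ and on $B(p,r/8)$. We check the hypothesis of Lemma 3.2 with $\gamma=1/2000$ at each $z\in X\setminus\{q\}$. Choose $z'\in B(p,r/16)$ with $z\in[z',q]$. If $e\cdot(q-z)<\gamma|q-z|$, then $e\cdot(z'-z)\ge-41\gamma r$. The point $q'=z'+re/16$ of $B(p,r/8)$ then has
$$e\cdot(q'-z)\ge r/32\ge\gamma|q'-z|.$$
Hence $|u|\le Ca$ on $X$.

By Lemma 3.3, $W$ is within $C\delta_1w$ on $X$ of its interpolant at $p$, $p+r/16$ and $p+ir/16$. By Lemma 4.1, this interpolant is within $C\delta w$ of $W(p)$ on $X$. For small $\delta$ and $\delta_1$ we conclude that

$$|W|\ge w/2\quad\text{on }X.\tag{4.6}$$

*The divergence is small along the ray.* The set $\partial E$ is a union of segments, so a point of $\partial E$ with $|W|\ge w/2$ is not thin. Thus $[p,q]$ misses $\partial E$ and lies in the interior of $E$.

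Let $z\in[p,q)$, $s=|z-q|$ and $\kappa=1/640$. The disc $B(z,\kappa s)$ lies in $X\cap B(q,2s)$. By (4.6) and the thinness of $q$, the length of $\partial E$ in this disc is at most $4\alpha_1s<\kappa s/2$. So some circle about $z$ with radius between $\kappa s/2$ and $\kappa s$ misses $\partial E$. This circle meets $[p,q]$, and therefore lies in the interior of $E$. By (4.4),
$$\mu(B(z,\kappa s/2))\le\nu(B(q,2s))\le2\alpha_1ws.$$
Lemma 3.4 now gives an $\eta_z$ with

$$\mathrm{osc}_{B(z,\kappa s/8)}\,u_{\eta_z}\le C\alpha_1w.\tag{4.7}$$

*Summation along the ray.* Put $z_j=q+(1-\kappa/16)^j(p-q)$, $s_j=|z_j-q|$ and $\eta_j=\eta[z_j,z_{j+1}]$. The points $z_j,z_{j+1},z_{j+2}$ lie in $B(z_j,\kappa s_j/8)$. So (4.7), (3.4) and (2.2) give
$$d(\eta_j,\eta_{j+1})\le C\sqrt{\alpha_1w/s_j}.$$
By (4.5), $d(\eta,\eta_0)\le C\sqrt{\alpha_1w/s_0}$. The $s_j$ decrease geometrically, so $d(\eta,\eta_j)\le C\sqrt{\alpha_1w/s_j}$ for every $j$. By (3.4),
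$$|u(z_{j+1})-u(z_j)|\le C\alpha_1w .$$

Since $w>\varepsilon$, there is a $j\le C(\Lambda+\log(1/\delta_1))$ with $2s_j\le a/2$. As $u$ has Lipschitz constant 2,
$$a=|u(q)|\le\frac a2+C\big(\Lambda+\log(1/\delta_1)\big)\frac{\delta_2w}{\tau\Lambda}.$$
This is false when $\delta_2$ is small in terms of $\delta_1$. □

Below, $DP$ is the linear part of an affine map $P$, and $|DP|$ is its Frobenius norm.

**Lemma 4.3.** For a light cell as in Lemma 4.2 there is an affine map $P_\sigma$ with
$$|W-P_\sigma|\le C\delta_1w\ \text{ on }B(p,10r),\qquad |DP_\sigma|\,r\ge\delta w/C .$$

*Proof:* The first bound follows from Lemmas 4.2 and 3.3.

Let $p'$ be the center of the parent of $\sigma$. Its test points lie in $B(p,10r)$, and $|W(p')|\ge w/2$. For $\eta'=\eta[p',p'+4r]$, Lemma 4.2 and (3.4) give $d(\eta,\eta')^2\le C\delta_1w/(\tau r)$. By (2.2) and (3.4) again, $\tau\,\mathrm{osc}\,u_{\eta'}\le C\delta_1w$ on these test points. For $\delta_1$ small in terms of $\delta$, the parent thus satisfies the second inequality of (4.1). As the parent is not calm, it violates the first. Hence $\delta w/2\le8r|DP_\sigma|+C\delta_1w$. □

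**Theorem 4.4.** For every union $E$ of inner cells of $\mathcal P(\rho)$,
$$\sum_{\sigma\subset E}w_\sigma r_\sigma\le O(\tau\Lambda^2)\int_{\partial E}|W|\,ds .$$

*Proof:* For cells of one size, the discs in the definition of lightness have bounded overlap. By (4.2) and (4.3),

$$\sum_{\sigma\text{ heavy}}w_\sigma r_\sigma\le O(\Lambda/\alpha_2)\,\nu(\mathbb C)\le O(\tau\Lambda^2)\int_{\partial E}|W|\,ds.\tag{4.8}$$

On a light cell consider the field $U_\sigma^TW$, where $U_\sigma=DP_\sigma/|DP_\sigma|$. By Lemma 4.3, its flux out of $\sigma$ is at least
$$|DP_\sigma|r_\sigma^2-C\delta_1w_\sigma r_\sigma\ge\delta w_\sigma r_\sigma/C .$$
We sum these fluxes over the light cells and bound the sum from above.

Adjacent calm cells have values of $w$ within a factor 3 of each other. Let $\sigma,\sigma'$ be adjacent light cells with $r_{\sigma'}\le r_\sigma$. Both affine maps are within $C\delta_1w_{\sigma'}$ of $W$ on $\sigma'$. Hence $|DP_\sigma-DP_{\sigma'}|r_{\sigma'}\le C\delta_1w_{\sigma'}$, and so $|U_\sigma-U_{\sigma'}|\le C\delta_1/\delta$.

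The segments between two light cells therefore contribute at most $C(\delta_1/\delta)\sum_{\rm light}w_\sigma r_\sigma$. The segments between a light and a heavy cell contribute at most $C\sum_{\rm heavy}w_\sigma r_\sigma$. The remaining segments lie in $\partial E$. If $\delta_1$ is small compared with $\delta^2$, we obtain
$$\frac{\delta}{C}\sum_{\rm light}w_\sigma r_\sigma\le C\sum_{\rm heavy}w_\sigma r_\sigma+\int_{\partial E}|W|\,ds .$$
Together with (4.8) this proves the theorem. □

## 5. The Algorithm

The algorithm evaluates $W$ at every point which it constructs, and stops as soon as it meets an $\varepsilon$-zero. Lemmas 5.1 to 5.3 describe what is achieved if it does not stop. In them, "polynomial" refers to $\tau$, $\Lambda$, the input size and the size of the given points. All points have dyadic coordinates.

A segment is *safe* if $W$ maps it into an open half-plane bounded by a line through the origin. A polygonal path is safe if its segments are. Subsegments of safe segments are safe. By Lemma 4.1, so are segments within a top or inner cell. The winding number of $W$ along a closed safe path equals that of the polygon through the values of $W$ at its vertices. It can therefore be computed exactly.

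**Lemma 5.1.** There is an $N=O(\tau^2\Lambda^5)$ such that from any point $z$ one can find, in expected polynomial time, a safe path to the center of a top cell of $\mathcal P(\rho)$. The path has at most $N$ segments, each of length at most $\rho$.

*Proof:* A cell containing a given point is found by $O(\Lambda)$ tests (4.1). Join $z$ to the center of its cell. If this cell is inner, start the following walk, in which $\hat w_\sigma$ is the maximum norm of $W$ at the center of $\sigma$.

At an inner cell $\sigma$, stay with probability $1/2$. Otherwise choose an adjacent cell $\sigma'$ with probability proportional to the length of the common boundary. This is done by locating the cell across a random point of $\partial\sigma$, for which $O(\Lambda)$ random bits suffice. If $\sigma'$ is inner, move there with probability $\min(1,\hat w_{\sigma'}/\hat w_\sigma)$. If it is a top or terminal cell, move there and end the walk.

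Let $\Pi$ be the transition matrix on the inner cells. It is reversible with respect to $\pi(\sigma)=\hat w_\sigma r_\sigma$. By Lemma 4.1, the flow out of a set $E$ of inner cells is at least $C^{-1}\int_{\partial E}|W|\,ds$. So Theorem 4.4 gives the hypothesis of (2.3) with $1/h=O(\tau\Lambda^2)$. The walk from $\sigma$ therefore survives $k$ steps with probability at most
$$(1-h^2/2)^k\Big(\sum_{\sigma'}\pi(\sigma')\Big/\pi(\sigma)\Big)^{1/2}.$$
By (4.2), this is below $1/2$ for some $k=O(\tau^2\Lambda^5)$. We restart the walk if it has not ended by then. Each move is realized by two safe segments, from one center to a common boundary point and on to the next center. □

We call such a path an *ascent* from $z$, and its end point the *label* of $z$.

**Lemma 5.2.** If $|p-q|\le2\rho$, one can find in expected polynomial time a safe path from $p$ to $q$. It has at most $CN^3$ segments and lies in $B(p,CN\rho)$.

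*Proof:* Divide $[p,q]$ into $2^k$ equal parts of length at most $\varepsilon/\tau$, with $k=O(\Lambda)$. A part is safe if one of its end points is not an $\varepsilon$-zero. We compute an ascent from a division point only when it is needed, and keep it afterwards. All labels are centers of lattice squares in $B(p,CN\rho)$, so there are at most $CN^2$ of them.

Maintain the set $\mathcal L$ of labels to which a safe path from $p$ is known, beginning with the label of $p$. Suppose the label of $q$ is not in $\mathcal L$. Bisection finds, with $k$ ascents, neighboring division points $z,z'$ such that the label of $z$ is in $\mathcal L$ and that of $z'$ is not. Take the known path to the label of $z$. Continue it by the reversed ascent from $z$, the segment $[z,z']$ and the ascent from $z'$. This adds a label to $\mathcal L$.

After at most $CN^2$ rounds the label of $q$ belongs to $\mathcal L$. We finish with the reversed ascent from $q$. □

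The next step resembles Weyl's subdivision method for roots of polynomials [24]. The sides of the squares are replaced by the paths of Lemma 5.2.

**Lemma 5.3.** Let a closed safe path with nonzero winding number and at most $CN^3$ segments lie in a square of side $s\le2R$. In expected polynomial time one can find another such path in a square of side $s/2$.

*Proof:* Let $\rho$ be the largest power of two not exceeding $s/(C_0N)$, where $C_0$ is a large constant. Subdivide the path dyadically into segments $[p_k,p_{k+1}]$ of length at most $\rho$. Round each $p_k$ down to a point $\hat p_k$ of $\rho Z^2$. Consecutive rounded points are joined by at most two lattice edges, and these edges form a closed lattice walk.

Use Lemma 5.2 to join each $p_k$ to $\hat p_k$. Use it also to replace each lattice edge in the smallest lattice rectangle containing the walk by a safe path, which is chosen once for both orientations.

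As a 1-chain, the given path is the sum of the modified lattice walk and the closed paths
$$p_k\to p_{k+1}\to\hat p_{k+1}\to\hat p_k\to p_k .$$
The modified lattice walk is an integer combination of the modified boundaries of the $O(N^2)$ lattice squares in the rectangle. Winding numbers are additive, so one of these $O(N^4)$ closed paths has nonzero winding number.

Each of them consists of at most four paths from Lemma 5.2 and at most one further segment. So the bound on its number of segments does not depend on the given path. It lies in a square of side $CN\rho$, which is at most $s/2$ for large $C_0$. □

The whole algorithm is as follows.

1. Reduce the problem to a polytope by Lemma 2.2.
2. Choose a small rational $\xi>0$, and a rational $t\ge0$ which is admissible in (1.2) for $Q+\xi I$. Form the system (3.1) for this matrix, and choose $\varepsilon$.
3. Start with the boundary of the square $[-R,R]^2$.
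4. Apply Lemma 5.3 repeatedly until an $\varepsilon$-zero $p$ is met.
5. Round $x(p)$ by Lemma 2.1, and return to the original problem by Lemma 2.2.

**Theorem 5.4.** Suppose that $t(Q)<\infty$ and that $Q$ is copositive plus on the recession cone of $\Omega$. The algorithm returns an exact stationary point, or a recession direction which proves that none exists. Its answer is always correct, and its expected running time is polynomial in the input size and $t(Q)$.

*Proof:* By Lemma 2.2 we may assume that $\Omega$ is a polytope.

The coefficients of the characteristic polynomial of $S+itK$ are rational polynomials in $t$. Their signs determine the number of negative eigenvalues, by Descartes' rule. Hence $t(Q)$ is zero or a root of one of the nonzero coefficients. Root isolation and sign determination [4] compute it to $k$ digits in time polynomial in $k$ and the input size. Choose a rational $t\in[t(Q),t(Q)+1]$ with $(t-t(Q))\|K\|\le\xi$. Then $S+\xi I+itK$ has at most one negative eigenvalue, as Step 2 requires.

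On each side of $[-R,R]^2$ the outward normal component of $v(p)=p-\ell x(p)$ is positive. So the initial path is safe and has winding number 1.

A closed path with nonzero winding number in a square of side $s$ forces a zero of $W$ in that square. Once $s\le\varepsilon/(2\tau)$, every vertex of the path is an $\varepsilon$-zero. Step 4 therefore ends after $O(\Lambda)$ rounds. Each round adds $O(\Lambda)$ binary digits to the coordinates, so all numbers have polynomial size.

At an $\varepsilon$-zero $p$ we have $|v(p)|\le\varepsilon$. The point $x(p)$ is a stationary point of $Qx+c'$, where
$$c'=c+\xi x(p)-2L^Tv(p).$$
Choose first $\xi$ and then $\varepsilon$, both of polynomial size, so that Lemma 2.1 applies. Then $\Lambda$ is polynomial in the input size. □

## 6. Hardness of the Remaining Matrices

We use the following result [27, Theorem 6.1(i)], which sharpens [13].

(6.1) It is CLS-hard to find a stationary point of $Hx+g$ on the cube $[0,1]^m$, where the input consists of $m$, a rational vector $g$ and a rational symmetric matrix $H$ with exactly two negative eigenvalues.

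The result is stated there for approximate KKT points, so it holds for exact ones. We shall move the convex part of $H$ into the polytope. The next lemma is a linear programming form of the sawtooth approximation of Yarotsky [26], and is analogous to the construction of Ben-Tal and Nemirovski [5].

**Lemma 6.1.** For $s\in[0,1]$, the minimum of $s-\sum_{j=1}^k4^{-j}z_j$ subject to
$$z_0=s,\qquad 0\le z_j\le\min(2z_{j-1},\,2-2z_{j-1})\quad(1\le j\le k)$$
lies between $s^2$ and $s^2+4^{-k}$.

*Proof:* Let $\chi(z)=z-z^2$. The function $z+\chi(z)$ increases on $[0,1]$. Hence $\chi(z_{j-1})\ge(z_j+\chi(z_j))/4$, with equality when $z_j$ is at its upper bound. Iterate this inequality and use $0\le\chi\le1$. □

**Theorem 6.2.** Let $Q$ be a fixed rational matrix with $t(Q)=\infty$.

(a) The SPP on polytopes with matrices $Q\oplus0$ is CLS-hard.

(b) The SPP on pointed polyhedral cones with matrices $Q\oplus0\oplus1$ is CLS-hard, even when the matrix is strictly copositive on the cone.

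*Proof:* (a) Take an instance of (6.1). In this proof $C'$ denotes computable numbers of polynomial size which do not depend on the small parameter $\xi$.

By rational diagonalization, write $H=H_+-U^TU$. Here $U$ is a rational $2\times m$ matrix, and $x^TH_+x$ is a positive combination of squares of rational linear forms. Put $\varphi(x)=\frac12x^TH_+x+g^Tx$. Apply Lemma 6.1 to each square, after rescaling the range of the linear form to $[0,1]$. This gives a polytope $Y$ of points $(x,z,s)$ which projects onto the cube and satisfies
$$\big|\min\{s\mid(x,z,s)\in Y\}-\varphi(x)\big|\le\xi^2 .$$

By Lemma 2.3, the open set of $n\times2$ matrices $X$ with $|X^TQX+I_2|<\xi^2$ is nonempty. It is defined by one polynomial inequality of degree four in a fixed number of variables. Cylindrical algebraic decomposition [4] therefore finds a rational member $X$ in time polynomial in the size of $\xi$.

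Consider the SPP on the polytope
$$\{(y,x,z,s)\mid(x,z,s)\in Y,\ y=XUx\}$$
with the function $(Qy,0,0,1)$. Its matrix is $Q\oplus0$. If $(y,x,z,s)$ is stationary, then for all $x'$ in the cube
$$\varphi(x')-\varphi(x)-(x'-x)^TU^TUx\ge-C'\xi^2 .$$
Substituting $x'=x+\xi(x''-x)$ gives
$$(x''-x)^T(Hx+g)\ge-C'\xi\quad\text{for all }x''\in[0,1]^m .$$

Let $\hat x$ be the projection of $x-(Hx+g)$ onto the cube. Then $|\hat x-x|^2\le(x-\hat x)^T(Hx+g)\le C'\xi$. Moreover $\hat x$ is an exact stationary point when $g$ is replaced by $g+(I-H)(\hat x-x)$. For a sufficiently small $\xi$ of polynomial size, Lemma 2.1 solves the given instance.

(b) Let $P$ be a polytope, and let $\tilde Qz+c$ with $\tilde Q=Q\oplus0$ be an instance of (a) on $P$. Consider the pointed cone
$$\{(s\xi z,s)\mid s\ge0,\ z\in P\}$$
and the function $(x,s)\mapsto(\tilde Qx+\xi c,\ s-1)$. Its matrix is strictly copositive on the cone when $\xi$ is small.

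A stationary point $(s\xi z,s)$ satisfies
$$\xi^2z'^T(s\tilde Qz+c)+s-1\ge0\quad\text{for all }z'\in P,$$
with equality at $z'=z$ if $s>0$. For small $\xi$ the inequality excludes $s=0$, and the equality then gives $|s-1|\le C'\xi^2$. Subtracting the equality shows that $z$ is a stationary point of $\tilde Qz+c/s$ on $P$. Lemma 2.1 completes the reduction. □

**Corollary 6.3.** Assume that some problem in CLS cannot be solved in expected polynomial time. For a fixed rational matrix $Q$, the SPP on polytopes with matrices $Q\oplus0$ can be solved in expected polynomial time if and only if $(Q+Q^T)+it(Q-Q^T)$ has at most one negative eigenvalue for some real $t$.

*Proof:* The values $t$ and $-t$ give complex conjugate matrices, and $t(Q\oplus0)=t(Q)$. Apply Theorems 5.4 and 6.2. □

## 7. Remark

For small $\xi$, the cone and the matrix $\hat Q$ in Theorem 6.2(b) satisfy $x^T\hat Qw>0$ for all nonzero points $x,w$ of the cone. The convergence condition of Dai and Yamamoto [10] then holds at every nonzero starting point. So the problems covered by their theorem are CLS-hard even when the nonzero part of the matrix is fixed as $\mathrm{diag}(-1,-1,1)$. On the other side, Theorem 5.4 includes concave quadratic programs with one negative eigenvalue, whose global minimization is NP-hard [21].

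The dependence on $t(Q)$ in Theorem 5.4 cannot be made polynomial in $\log t(Q)$ unless every problem in CLS is solvable in expected polynomial time. Indeed, the proof of Theorem 6.2(a) applies with $X=I_2$ to the matrix $Q_1$ of Section 1 when $\kappa$ is exponentially small.

We have not tried to reduce the exponents or the constants, and we do not claim that the algorithm is practical. It uses randomness only in Lemma 5.1. We do not know whether a deterministic algorithm, or a complementary pivoting algorithm, attains a polynomial bound for every fixed $Q$ with $t(Q)<\infty$.

## References

[1] Adsul, B., J. Garg, R. Mehta, M. Sohoni and B. von Stengel, "Fast algorithms for rank-1 bimatrix games", Operations Research 69 (2021) 613-631.

[2] Anagnostides, I., G. Farina, T. Sandholm and B.H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition", arXiv:2504.03432 (2025).

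[3] Anagnostides, I., I. Panageas and J. Yan, "On the role of geometry in solving variational inequalities", arXiv:2611.04151 (2026).

[4] Basu, S., R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed. (Springer, Berlin, 2006).

[5] Ben-Tal, A. and A. Nemirovski, "On polyhedral approximations of the second-order cone", Mathematics of Operations Research 26 (2001) 193-205.

[6] Cao, M. and M.C. Ferris, "A pivotal method for affine variational inequalities", Mathematics of Operations Research 21 (1996) 44-64.

[7] Chambolle, A., S. Conti and G. Francfort, "Korn-Poincaré inequalities for functions with a small jump set", Indiana University Mathematics Journal 65 (2016) 1373-1399.

[8] Chen, X., X. Deng and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria", Journal of the ACM 56 (2009).

[9] Dai, Y. and A.J.J. Talman, "Linear stationary point problems on unbounded polyhedra", Mathematics of Operations Research 18 (1993) 635-644.

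[10] Dai, Y. and Y. Yamamoto, "The path following algorithm for stationary point problems on polyhedral cones", Journal of the Operations Research Society of Japan 32, No. 3 (1989).

[11] E.-Nagy, M. and L.A. Végh, "Handicap reduction for linear complementarity problems", arXiv:2605.10701 (2026).

[12] Fearnley, J., P.W. Goldberg, A. Hollender and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS", Journal of the ACM 70 (2023); arXiv:2011.01929.

[13] Fearnley, J., P.W. Goldberg, A. Hollender and R. Savani, "The complexity of computing KKT solutions of quadratic programs", STOC 2024; arXiv:2311.13738.

[14] Hirsch, M.D., C.H. Papadimitriou and S.A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points", Journal of Complexity 5 (1989) 379-416.

[15] Hollender, A., C. Lawrence and E. Segal-Halevi, "Computing approximate roots of monotone functions", arXiv:2310.07333 (2023).

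[16] Kojima, M., N. Megiddo, T. Noma and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538 (Springer, Berlin, 1991).

[17] Kozlov, M.K., S.P. Tarasov and L.G. Khachiyan, "Polynomial solvability of convex quadratic programming", Soviet Mathematics Doklady 20 (1979) 1108-1111.

[18] Lawler, G.F. and A.D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality", Transactions of the American Mathematical Society 309 (1988) 557-580.

[19] Lemke, C.E., "Bimatrix equilibrium points and mathematical programming", Management Science 11 (1965) 681-689.

[20] Minty, G.J., "Monotone (nonlinear) operators in Hilbert space", Duke Mathematical Journal 29 (1962) 341-346.

[21] Pardalos, P.M. and S.A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard", Journal of Global Optimization 1 (1991) 15-22.

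[22] Rudin, W., Function Theory in the Unit Ball of $\mathbb C^n$ (Springer, New York, 1980).

[23] Schrijver, A., Theory of Linear and Integer Programming (Wiley, Chichester, 1986).

[24] Weyl, H., "Randbemerkungen zu Hauptproblemen der Mathematik", Mathematische Zeitschrift 20 (1924) 131-150.

[25] Yamamoto, Y., "A path following algorithm for stationary point problems", Journal of the Operations Research Society of Japan 30 (1987) 181-198.

[26] Yarotsky, D., "Error bounds for approximations with deep ReLU networks", Neural Networks 94 (2017) 103-114.

[27] "The computational landscape of constrained cubic regularization and quadratic programming", preprint, arXiv:2612.28880 (2026).
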